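\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Exact Order of the Boundary Penalty Method\\ for Tensor Product Elements on Uniformly Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence order of the boundary penalty method for linear elliptic Dirichlet problems with smooth data. The ansatz functions are continuous tensor product elements of degree $k\ge3$ on an unfitted Cartesian grid of width $h$, and integrals are exact. The classical estimate gives the order $2(k+1)/3$ in $H^1$. We show that the penalization strength $h^{-k}$ yields the order
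\[ k-\frac{k-3}{4k-10} \]
on smooth uniformly convex domains in every dimension, and on every smooth planar domain for almost every orientation of the grid. Thus cubic elements converge optimally, and no degree loses as much as a quarter of an order. The exponent is sharp: for non-degenerate data and suitably translated grids, no penalization strength does better. For unfitted triangulations of planar domains whose curvature does not vanish, the worst case order is $8/3$ for $k=3$ and $k-1/2$ for $k\ge4$. Up to the optimization error, the upper bounds extend to every ansatz class that contains these elements.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many ansatz classes for partial differential equations are chosen without regard to the shape of the domain. Examples are the neural networks of the Deep Ritz Method \cite{EYu} and the high order elements on a background grid used in the finite cell method \cite{PDR,SR}. Such functions do not satisfy Dirichlet conditions by construction. The simplest remedy is to add a multiple of the squared boundary misfit to the energy, a method whose analysis goes back to Babu\v{s}ka \cite{Bab}.

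The penalty is commonly believed to be expensive at high order. A weak penalty changes the problem, while a strong one forces the minimizer to fit the boundary values at the expense of the interior. M\"uller and Zeinhofer \cite{MZ} quantified this for arbitrary ansatz classes. If the penalized solutions can be approximated with order $r$ in $H^1$ and with order $r'$ in $L^2$ on the boundary, their bound decays with order $\min(r,2r'/3)$. Usually $r'$ exceeds $r$ by at most one, so that about a third of a high approximation order is lost.

This is a statement about an upper bound. It leaves open how much the method itself loses. To the best of our knowledge, this has not been settled even for finite elements, the oldest ansatz class to which the method has been applied.

\subsection{Main Contribution and Related Work}

We answer this question for two standard families of unfitted elements. On a bounded domain $\Omega\subset\R^d$, $d\ge2$, with $C^\infty$ boundary $\Gamma$ we consider
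\begin{equation}\label{eq:pde}
 -\operatorname{div}(A\nabla u)=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma .
\end{equation}
The matrix $A$ is symmetric and uniformly elliptic, and $A,f,g$ are $C^\infty$ up to the boundary. We denote the solution by $u^*$. Let $V_h$ consist of the continuous elements of degree $k$ on a mesh of width $h$ that need not fit $\Gamma$. The boundary penalty method computes the minimizer $u_h\in V_h$ of
\begin{equation}\label{eq:energy}
 E_\lambda(v)=\frac12\int_\Omega A\nabla v\cdot\nabla v\,\mathrm dx+\frac\lambda2\int_\Gamma(v-g)^2\,\mathrm ds-\int_\Omega fv\,\mathrm dx .
\end{equation}
The analysis of \cite{Bab}, as refined by Barrett and Elliott \cite{BE}, leads to
\begin{equation}\label{eq:classical}
 \norm{u^*-u_h}_{H^1(\Omega)}\le C\big(\lambda^{-1}+h^k+\lambda^{1/2}h^{k+1}\big).
\end{equation}
The best choice of $\lambda$ gives the order $\min(k,2(k+1)/3)$, which is optimal only for $k\le2$. We know of no better global $H^1$ bound for the unmodified method on curved domains. For related estimates we refer to \cite{Shi,Mau,MZ}.

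Our main result, Theorem~\ref{thm:main}, concerns tensor product elements on Cartesian grids. It shows that for $k\ge3$ the exact order is $k-(k-3)/(4k-10)$. We assume that $\Gamma$ has non-zero normal curvature in a coordinate direction wherever it is tangent to that direction. This holds for uniformly convex domains in any dimension. It also holds for every smooth planar domain after almost every rotation of the grid. Theorem~\ref{thm:triangles} gives the exact order for triangulations of planar domains whose curvature does not vanish. Under these assumptions the first values are as follows.
\begin{center}
\begin{tabular}{l|cccc|c}
degree $k$ & $3$ & $4$ & $5$ & $6$ & $k\ge4$\\ \hline
classical bound \eqref{eq:classical} & $8/3$ & $10/3$ & $4$ & $14/3$ & $2(k+1)/3$\\
triangulations, $d=2$ & $8/3$ & $7/2$ & $9/2$ & $11/2$ & $k-1/2$\\
Cartesian grids, $d\ge2$ & $3$ & $23/6$ & $24/5$ & $81/14$ & $k-(k-3)/(4k-10)$
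\end{tabular}
\end{center}
Here \emph{exact} is meant in the worst case sense. One choice of $\lambda$ attains the order for all smooth data, however $\Gamma$ cuts the mesh. Conversely, there are data and meshes for which no choice of $\lambda$ gives more. On an arbitrary smooth domain in $\R^d$, Cartesian grids of almost every orientation still reach the order $k+3/2-d$ for $k>d$, see Theorem~\ref{thm:general}. Some geometric hypothesis is needed at least for triangulations, as Proposition~\ref{prop:flat} shows.

The improvement rests on the following observation. Restricted to an oblique or curved hypersurface, the shape functions of one cell approximate to an order of about $2k$ instead of $k+1$. The difficulty is to use this without losing continuity or interior accuracy, for arbitrary cuts. The lower bounds show that the minimizer is forced to make the same trade.

Optimal orders are known for modified methods. These include extrapolation in $\lambda$ \cite{King}, interpolated boundary conditions \cite{Scott}, Nitsche's method \cite{Nit} with its stabilized cut versions \cite{BHL,BHLL}, and shifted boundary methods \cite{CLS}. For the sensitivity of the unstabilized Nitsche method to the cuts, see \cite{PLM}. We leave \eqref{eq:energy} unchanged. Our reduction to an approximation problem is the classical one from \cite{Bab,BE}. We also use Malgrange's division theorem \cite{Hor} and partitions of unity in the manner of \cite{MB}. Han \cite{Han} showed that a partition of unity which reproduces linear functions gains one order if the local Taylor polynomials are modified. Lemma~\ref{lem:gauge} applies this principle to traces.

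\section{Preliminaries}\label{sec:preliminaries}

We fix the notation and collect the standard facts that are needed later.

\subsection{The penalized problem and the order of contact}

Throughout, $\lambda\ge1$ and $h$ is sufficiently small. The symbols $\precsim$, $\succsim$ and $\sim$ hide constants that may depend on $\Omega$, $k$, the data, the smooth function being approximated, and the orientation and shape regularity of the mesh. They do not depend on $h$, on $\lambda$ or on the position of the mesh.

We set $a(v,w)=\int_\Omega A\nabla v\cdot\nabla w\,\mathrm dx$ and $a_\lambda(v,w)=a(v,w)+\lambda\int_\Gamma vw\,\mathrm ds$. By Friedrichs' inequality the induced norm satisfies $\norm{v}_{H^1(\Omega)}\precsim\norm{v}_{a_\lambda}$. The minimizer of $E_\lambda$ over $H^1(\Omega)$ is denoted by $u_\lambda$, and the outer conormal derivative by $\partial_A$. By elliptic regularity we may extend $u^*$ to a function in $C_c^\infty(\R^d)$.

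Let $\phi\in C_c^\infty(\R^d)$ agree near $\Gamma$ with the signed distance to $\Gamma$, taken positive in $\Omega$. The \emph{order of contact} of a line $s+\R e$ at $s\in\Gamma$ is the order of the zero of $t\mapsto\phi(s+te)$ at $t=0$. Transversal lines have order one. A tangent line has order two precisely if the normal curvature in its direction is non-zero. We call a convex domain \emph{uniformly convex} if all principal curvatures of $\Gamma$ are positive. In this case all lines have order of contact at most two.

The next lemma is a special case of Mather's theory of generic projections \cite{Mat}. A short proof is given in the appendix.

\begin{lemma}[Generic orientation]\label{lem:generic}
For almost every rotation of the coordinate system, all lines parallel to a coordinate axis have order of contact at most $d$ with $\Gamma$.
\end{lemma}

\subsection{Preliminaries from finite element theory}

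A \emph{Cartesian grid} consists of the closed cubes with vertices in a translate of $h\mathbb Z^d$. On such a grid, $V_h$ consists of the continuous functions that have degree at most $k$ in each variable on each cube. A \emph{triangulation} is a conforming triangulation of $\R^2$ whose triangles have diameter at most $h$ and inradius $\succsim h$. In that case $V_h$ consists of the continuous piecewise polynomials of total degree at most $k$. We regard $V_h$ as a subspace of $H^1(\Omega)$ by restriction.

A cell is \emph{cut} if it meets $\Gamma$ in a set of positive surface measure. There are $\mathcal O(h^{1-d})$ cut cells, and they cover $\Gamma$. Let $I_h$ be the Lagrange interpolation operator for equidistant nodes. For $u\in C_c^\infty(\R^d)$ and $v\in V_h$ we have
\begin{equation}\label{eq:standard}
 |u-I_hu|+h|\nabla(u-I_hu)|\precsim h^{k+1},\qquad
 \norm{v}_{H^1(\Omega)}^2\precsim h^{d-2}\sum_{\text{nodes }x}|v(x)|^2 .
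\end{equation}
On a cube $T$ the operator $I_h$ is a product of univariate interpolation operators. A telescoping sum therefore gives, for every smooth $w$ and with a constant independent of $w$,
\begin{equation}\label{eq:pure}
 \norm{w-I_hw}_{L^\infty(T)}\precsim h^{k+1}\sum_{i=1}^d\norm{\partial_i^{k+1}w}_{L^\infty(T)} .
\end{equation}
It will be essential that no mixed derivatives appear here.

\section{Error estimates on Cartesian grids}\label{sec:cartesian}

We first relate the error, from above and from below, to the error of a projection. This step applies to both kinds of meshes.

\subsection{A C\'ea type lemma}

Let $\Pi$ be the $a_\lambda$-orthogonal projection onto $V_h$, so that $u_h=\Pi u_\lambda$. Set $r_h\coloneqq u^*-\Pi u^*$. Then
\begin{equation}\label{eq:best}
 \norm{r_h}_{H^1(\Omega)}^2+\lambda\norm{r_h}_{L^2(\Gamma)}^2\precsim\norm{u^*-v}_{H^1(\Omega)}^2+\lambda\norm{u^*-v}_{L^2(\Gamma)}^2\quad\text{for all }v\in V_h .
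\end{equation}

\begin{lemma}\label{lem:cea}
It holds that
\begin{equation}\label{eq:ceaUpper}
 \norm{u^*-u_h}_{H^1(\Omega)}\precsim\lambda^{-1}+\norm{r_h}_{H^1(\Omega)}+h^{2k+2}.
\end{equation}
If $\partial_Au^*\not\equiv0$ on $\Gamma$, then also
\begin{equation}\label{eq:ceaLower}
 \lambda^{-1}+\norm{r_h}_{H^1(\Omega)}\precsim\norm{u^*-u_h}_{H^1(\Omega)}+h^{2k+2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi\in C_c^\infty(\R^d)$ extend $\partial_Au^*$ and put $\psi_h=I_h\psi$. Green's formula gives $a_\lambda(u^*-u_\lambda,w)=\int_\Gamma\psi w\,\mathrm ds$ for all $w\in H^1(\Omega)$. Hence $\zeta\coloneqq u^*-u_\lambda-\lambda^{-1}\psi_h$ satisfies
\[ a_\lambda(\zeta,w)=\int_\Gamma(\psi-\psi_h)w\,\mathrm ds-\lambda^{-1}a(\psi_h,w). \]
Testing with $\zeta$ we obtain
\begin{equation}\label{eq:zeta}
 \norm{\zeta}_{a_\lambda}\precsim\lambda^{-1/2}h^{k+1}+\lambda^{-1}\precsim\lambda^{-1}+h^{2k+2}.
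\end{equation}
Since $u^*-u_h-r_h=\Pi\zeta+\lambda^{-1}\psi_h$, it follows that
\[ \norm{u^*-u_h-r_h}_{H^1(\Omega)}\precsim\lambda^{-1}+h^{2k+2}. \]
This proves \eqref{eq:ceaUpper}. If $\partial_Au^*\not\equiv0$, then
\[ 1\precsim\int_\Gamma\psi\psi_h\,\mathrm ds=a_\lambda(u^*-u_h,\psi_h)\precsim\lambda\norm{u^*-u_h}_{H^1(\Omega)} . \]
The last two displays give \eqref{eq:ceaLower}.
\end{proof}

The choice $v=I_hu^*$ in \eqref{eq:best} reproduces \eqref{eq:classical}.

\subsection{The exact order of the boundary penalty method}

\begin{theorem}\label{thm:main}
Let $k\ge3$ and consider Cartesian grids in $\R^d$. Assume that all lines parallel to a coordinate axis have order of contact at most two with $\Gamma$, and set
\[ \rho\coloneqq k-\frac{k-3}{4k-10}. \]
\begin{enumerate}
\item[(i)] For every position of the grid it holds that
\[ \norm{u^*-u_h}_{H^1(\Omega)}\precsim\lambda^{-1}+h^\rho+\lambda^{1/2}h^{3k/2}. \]
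In particular, the error is $\mathcal O(h^\rho)$ for $\lambda=h^{-k}$.
\item[(ii)] Assume in addition that $\partial_Au^*\not\equiv0$, and that $\partial_i^{k+1}u^*(s)\ne0$ for some $i$ and some $s\in\Gamma$ with $\partial_i\phi(s)=0$. Then for every small $h$ the grid can be translated such that
\[ \inf_{\lambda\ge1}\norm{u^*-u_h}_{H^1(\Omega)}\succsim h^\rho . \]
\end{enumerate}
\end{theorem}
\begin{proof}
For the rest of this section we write
\begin{equation}\label{eq:theta}
 j\coloneqq k-2,\qquad\vartheta\coloneqq h^{j/(2j-1)},\qquad\text{so that}\qquad h^j=\vartheta^{2j-1},\qquad h^{2\rho}=h^{2k-1}\vartheta .
\end{equation}
The proof rests on two claims. The first is that for every $u\in C_c^\infty(\R^d)$ there is $v\in V_h$ with
\begin{equation}\label{eq:claimUpper}
 \norm{u-v}_{H^1(\Omega)}\precsim h^\rho,\qquad\norm{u-v}_{L^2(\Gamma)}\precsim h^{3k/2}.
\end{equation}
Together with \eqref{eq:best} and \eqref{eq:ceaUpper} this proves (i).

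The second claim concerns $k\ge4$ and the situation of (ii). It states that, for a suitable translate of the grid, every $v\in V_h$ satisfies
\begin{equation}\label{eq:claimLower}
 h^{2\rho}\precsim\norm{\nabla(u^*-v)}_{L^2(\Omega)}^2+h^{1-k}\vartheta^{-1}\norm{u^*-v}_{L^2(\Gamma)}^2 .
\end{equation}
We deduce (ii) from it. For $\lambda\le h^{-\rho}$ the error is $\succsim h^\rho$ by \eqref{eq:ceaLower}. For $\lambda\ge h^{-\rho}$, the estimates \eqref{eq:best} and \eqref{eq:claimUpper} give
\[ \norm{r_h}_{L^2(\Gamma)}^2\precsim\lambda^{-1}h^{2\rho}+h^{3k}\precsim h^{3\rho}. \]
Now $h^{1-k}\vartheta^{-1}h^\rho=(h/\vartheta)^{1/2}$, which tends to zero because $j\ge2$. Thus for $v=\Pi u^*$ the boundary term in \eqref{eq:claimLower} is $o(h^{2\rho})$. It follows that $\norm{\nabla r_h}_{L^2(\Omega)}\succsim h^\rho$, and \eqref{eq:ceaLower} applies again.

For $k=3$ we have $\rho=k$, and (ii) is the usual saturation of piecewise polynomials. Indeed, $|\partial_i^{k+1}u^*|\succsim1$ on a ball in $\Omega$, while $\partial_iu_h$ has degree at most $k-1$ in $x_i$ on each cube. Hence $\norm{\partial_i(u^*-u_h)}_{L^2(\Omega)}\succsim h^k$.

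The two claims are proved in Sections~\ref{sec:correctors} and~\ref{sec:completing}.
\end{proof}

\begin{remark}[The hypothesis on the data]
The conditions in (ii) exclude only degenerate solutions. With $g=0$ they are met by $u^*=(x_i-s_i)^{k-1}\phi$ on every domain covered by the theorem. On the unit ball, $u^*=(1-|x|^2)e^{x_1}$ meets them for all $k$ at once.
\end{remark}

\begin{remark}[Limitations]
We use more derivatives of $u^*$ and $\Gamma$ than \eqref{eq:classical} requires. We do not track the dependence of the constants on $k$ and $d$, and we do not address quadrature or conditioning. Tetrahedral meshes and splines of higher smoothness are not covered.
\end{remark}

\begin{remark}[Nonlinear ansatz classes]
Let $V_h\subseteq V\subseteq H^1(\Omega)$ and let $v\in V$ satisfy $E_\lambda(v)\le\inf_VE_\lambda+\varepsilon$. As in the nonlinear C\'ea lemma of \cite{MZ}, comparison with $\Pi u^*-\lambda^{-1}\psi_h$ gives
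\[ \norm{v-u_\lambda}_{a_\lambda}^2\le2\varepsilon+\norm{\zeta-r_h}_{a_\lambda}^2 . \]
By \eqref{eq:zeta}, all upper bounds of this paper therefore hold for $v$, with the additional term $\sqrt\varepsilon$. This covers the Deep Ritz Method with networks that contain Lagrange elements, such as those of \cite{HX}. The lower bounds concern $V_h$ only.
\end{remark}

\subsubsection{Correctors on the edges of the grid}\label{sec:correctors}

Fix $u\in C_c^\infty(\R^d)$. We modify $u$ on the cut cubes such that its trace hardly changes while the pure derivatives in \eqref{eq:pure} become small. Then we interpolate the modified function.

Let $\ell$ be an edge of a cut cube that is parallel to the $i$-th axis. We write $\hat x$ for the variables other than $x_i$, and $[t,t+h]$ for the range of $x_i$ on $\ell$. Let $D_\ell$ be the union of the $2^{d-1}$ cubes containing $\ell$. We choose a point $p_\ell\in\Gamma\cap D_\ell$ and set
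\[ \theta_\ell\coloneqq|\partial_i\phi(p_\ell)|\in[0,1]. \]
A \emph{corrector of order $m$} for $\ell$ is a smooth function $c_\ell$ on $D_\ell$ such that
\begin{enumerate}
\item[(C1)] $c_\ell=0$ for $x_i\in\{t,t+h\}$,
\item[(C2)] $\partial_i^{k+1}(u-c_\ell)=0$,
\item[(C3)] $|\partial_l^kc_\ell|+|\partial_l^{k+1}c_\ell|\precsim h^m$ for all $l\ne i$.
\end{enumerate}

\begin{lemma}[Assembly]\label{lem:assembly}
Given a corrector of order $m$ for every edge of every cut cube, there is $v\in V_h$ with
\begin{align*}
 \norm{u-v}_{H^1(\Omega)}^2&\precsim h^{2k}+h^{d-2}\sum_\ell\norm{c_\ell}_{L^\infty(D_\ell)}^2,\\
 \norm{u-v}_{L^2(\Gamma)}^2&\precsim h^{2k+2m}+h^{d-1}\sum_\ell\norm{c_\ell}_{L^\infty(\Gamma\cap D_\ell)}^2 .
\end{align*}
\end{lemma}
\begin{proof}
For an edge $\ell$ parallel to the $i$-th axis, let $\varphi_\ell(\hat x)$ be the multilinear hat function in $d-1$ variables that equals one on $\ell$. On a cut cube $T$ define $c^i=\sum\varphi_\ell c_\ell$, where the sum runs over the edges of $T$ parallel to the $i$-th axis.

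The function $c^i$ is continuous on the union of the cut cubes. If two cubes have the same range of $x_i$, only their common edges contribute at common points. If they do not, both expressions vanish at common points by (C1).

The $\varphi_\ell$ sum to one on $T$ and do not depend on $x_i$. Hence (C2) gives $\partial_i^{k+1}(u-c^i)=0$. They are affine in each $x_l$ with slope at most $1/h$, so (C3) gives $|\partial_l^{k+1}c^i|\precsim h^{m-1}$ for $l\ne i$. Consequently $\tilde u\coloneqq u-\sum_ic^i$ satisfies $|\partial_i^{k+1}\tilde u|\precsim h^{m-1}$ on $T$ for every $i$. By \eqref{eq:pure},
\[ \norm{\tilde u-I_h\tilde u}_{L^\infty(T)}\precsim h^{k+m}. \]

Let $v\in V_h$ equal $\tilde u$ at the nodes of cut cubes and $u$ at all other nodes. The first estimate follows by applying \eqref{eq:standard} to $u$ and to $v-I_hu$. On a cut cube we have $u-v=\sum_ic^i+\tilde u-I_h\tilde u$, and $\Gamma\cap T$ has area $\precsim h^{d-1}$. This gives the second estimate.
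\end{proof}

We construct two kinds of correctors. The first one vanishes on $\Gamma$. The second one is smaller when the edge is far enough from being tangent, but it vanishes on $\Gamma$ only approximately. For $m\ge2$ put
\[ \omega_m(x_i)\coloneqq\prod_{l=0}^{m-1}\Big(x_i-t-\frac{lh}{m-1}\Big). \]
This polynomial vanishes at $t$ and $t+h$ and is bounded by $h^m$ in between.

We use Malgrange's division theorem \cite[Theorem 7.5.6]{Hor} in the following form. Let $G(x_i,y)$ be smooth near a point, and suppose that its restriction to the $x_i$-line through this point has a zero of order $N<\infty$ there. Then every smooth function can be written near the point as $qG+P$, where $q$ and $P$ are smooth and $P$ is a polynomial in $x_i$ of degree less than $N$.

\begin{lemma}[Exact correctors]\label{lem:exact}
Assume that all lines parallel to a coordinate axis have order of contact at most $\nu\le k-1$ with $\Gamma$. Then every $\ell$ has a corrector of order $k+1-\nu$ that vanishes on $\Gamma$ and satisfies $|c_\ell|\precsim h^{k+2-\nu}$.
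\end{lemma}
\begin{proof}
Let $m=k+1-\nu$ and $s\in\Gamma$. We regard $G=\phi\,\omega_m$ as a smooth function of $(x,t,h)$ near $(s,s_i,0)$. Its zero in the direction $x_i$ has order at most $\nu+m=k+1$. Near that point we therefore have
\[ u=q\,\phi\,\omega_m+P,\qquad\partial_i^{k+1}P=0 . \]
By compactness, finitely many of these neighbourhoods cover all points $(s,s_i,0)$. After shrinking them beforehand, we may assume that each derivative of each $q$ is bounded. For small $h$ the set $D_\ell\times\{(t,h)\}$ lies in one of them. We take $c_\ell=q\,\phi\,\omega_m$. All assertions follow because $|\phi|\precsim h$ and $|\omega_m|\le h^m$ on $D_\ell$, and because $\omega_m$ depends on $x_i$ only.
\end{proof}

\begin{lemma}[Approximate correctors]\label{lem:approx}
Let $k\ge3$. There is a constant $M\ge1$ such that every $\ell$ with $\theta\coloneqq\theta_\ell\ge Mh$ has a corrector of order $k$ with
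\[ \norm{c_\ell}_{L^\infty(D_\ell)}\precsim h^k\sum_{l=1}^jh^l\theta^{1-2l},\qquad\norm{c_\ell}_{L^\infty(\Gamma\cap D_\ell)}\precsim h^{k+1}(h/\theta)^j . \]
\end{lemma}
\begin{proof}
We move $p_\ell$ to the origin. Interpolate $u$ in the variable $x_i$ at the zeros of $\omega_k$ and at $0$, counted with multiplicity. Newton's formula gives
\[ u=P+\omega_k(x_i)\,x_i\,q(x),\qquad\partial_i^{k+1}P=0 . \]
Here $q$ is a divided difference of $u$. By the Hermite--Genocchi formula its derivatives are bounded independently of the nodes. For every polynomial $\pi(\hat x)$ of degree at most $j=k-2$, the function
\[ c_\ell\coloneqq\omega_k(x_i)\big(x_i\,q(x)-\pi(\hat x)\big) \]
is a corrector of order $k$. Indeed, $u-c_\ell=P+\omega_k\pi$, and the derivatives in (C3) annihilate $\pi$. It remains to choose $\pi$.

Take orthonormal coordinates $\hat x=(y,z)\in\R\times\R^{d-2}$ in which $\nabla\phi(0)=(\pm\theta,\beta,0)$, where $\theta^2+\beta^2=1$. We rescale by
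\[ (x_i,y,z)=(\theta X,\theta^2Y,\theta Z). \]
In these variables $\theta^{-2}\phi$ vanishes at the origin and has gradient $(\pm1,\beta,0)$ there. Its derivatives of order two and higher are bounded uniformly in $\theta$. By the implicit function theorem, $\Gamma$ is a graph $X=\Xi(Y,Z)$ in a box of fixed size, and $\Xi$ has uniformly bounded derivatives. On this graph $\theta^{-1}x_iq=Xq$ is a function of $(Y,Z)$ that has uniformly bounded derivatives and vanishes at the origin. Let $\theta^{-1}\pi$ be its Taylor polynomial of degree $j$ at the origin.

On $D_\ell$ we have $|Y|+|Z|\precsim h/\theta^2$. Hence $|\pi|\precsim\theta\sum_{l=1}^j(h/\theta^2)^l$. Since also $|x_iq|\precsim h\le h/\theta$, the first estimate follows.

On $\Gamma\cap D_\ell$ we have $|y|\precsim\theta h$. For $\theta\le1/2$ this follows from $0=\phi=\pm\theta x_i+\beta y+\mathcal O(h^2)$ and $\theta\ge h$, and otherwise it is trivial. Thus $|X|+|Y|+|Z|\precsim h/\theta$, with a constant that does not depend on $M$. For large $M$ these points lie in the box. Taylor's theorem now gives $|x_iq-\pi|\precsim\theta(h/\theta)^{j+1}$, which is the second estimate.
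\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:main}}\label{sec:completing}

For $\nu=2$ the size bounds of the two kinds of correctors agree when $h^j\theta^{1-2j}=1$, that is, when $\theta=\vartheta$. This is the origin of the exponent $\rho$.

\begin{proof}[Proof of \eqref{eq:claimUpper}]
We use Lemma~\ref{lem:exact} with $\nu=2$ if $\theta_\ell<M\vartheta$, and Lemma~\ref{lem:approx} otherwise. This is possible since $\vartheta\ge h$. All these correctors have order $k-1$. For $1\le l\le j$ we have $h^l\le\vartheta^{2l-1}$. With $b_\ell\coloneqq\min(1,\vartheta/\theta_\ell)$ we therefore obtain in both cases
\[ \norm{c_\ell}_{L^\infty(D_\ell)}\precsim h^kb_\ell,\qquad\norm{c_\ell}_{L^\infty(\Gamma\cap D_\ell)}\precsim h^{k+1}(h/\vartheta)^jb_\ell . \]

Next we count the edges. At a zero of $\partial_i\phi|_\Gamma$ the $i$-th axis is tangent to $\Gamma$, and $\partial_i^2\phi\ne0$ by assumption. So zero is a regular value of $\partial_i\phi|_\Gamma$, and the set $\{x\in\Gamma:|\partial_i\phi(x)|\le\theta\}$ has area $\precsim\theta$. The surface balls of radius $h$ around the points $p_\ell$ have area $\sim h^{d-1}$ and bounded overlap. For $\theta\ge h$ there are hence $\precsim\theta h^{1-d}$ edges with $\theta_\ell\le\theta$. Summing over dyadic ranges of $\theta_\ell$ yields
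\[ \sum_\ell b_\ell^2\precsim\vartheta h^{1-d}. \]
Lemma~\ref{lem:assembly} and \eqref{eq:theta} now give
\begin{align*}
 \norm{u-v}_{H^1(\Omega)}^2&\precsim h^{2k}+h^{2k-1}\vartheta\precsim h^{2\rho},\\
 \norm{u-v}_{L^2(\Gamma)}^2&\precsim h^{4k-2}+h^{2k+2+2j}\vartheta^{1-2j}=h^{4k-2}+h^{3k}\precsim h^{3k}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of \eqref{eq:claimLower}]
We may assume that $i=1$. Since $j\ge2$, we have $h=o(\vartheta)$ and $\vartheta^2=o(h)$.

\emph{Step 1: the relevant cells for $d=2$.} We write the variables as $(x,y)$ and move $s$ to the origin. Near it, $\Gamma$ is a graph $y=\gamma(x)=\kappa x^2+\mathcal O(x^3)$ with $\kappa\ne0$. Suppose that the horizontal grid lines have distance at least $h/4$ from $s$. There are $\sim\vartheta/h$ columns of the grid with $[t,t+h]\subset[\vartheta,2\vartheta]$. Over each of them $|\gamma|=o(h)$. So the corresponding arc $J$ of $\Gamma$ lies in a single square $T$, and $T\cap\Omega$ contains an open rectangle of size $h\times h/8$.

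Let $w=u^*-v|_T$, where the polynomial $v|_T$ is extended to the plane. We will show that
\begin{equation}\label{eq:local}
 h^k\precsim\norm{\nabla w}_{L^2(T\cap\Omega)}+\vartheta^{-j}h^{-1/2}\norm{w}_{L^2(J)} .
\end{equation}
Squaring and summing over the columns then gives \eqref{eq:claimLower}, because $\vartheta^{-2j}h^{-1}=h^{1-k}\vartheta^{-1}$.

\emph{Step 2: inverse estimates.} Put $\mathcal E=\norm{\nabla w}_{L^2(T\cap\Omega)}+h^{k+1}$. We may assume that $\mathcal E\le1$, since otherwise \eqref{eq:local} is trivial. Split $u^*$ into a Taylor polynomial of degree $k$ and its remainder. Equivalence of norms for polynomials on the rectangle then gives, for derivatives up to any fixed order,
\begin{equation}\label{eq:inverse}
 h^{a+b}|\partial_x^a\partial_y^bw|\precsim\mathcal E\quad\text{on }T,\qquad a+b\ge1 .
\end{equation}
Since $v|_T$ has total degree at most $2k$, all these derivatives of $w$ are $\mathcal O(h^{-2k})$. The same then holds for the derivatives of the trace $W(x)=w(x,\gamma(x))$. We split $W$ on $[t,t+h]$ into its Taylor polynomial of degree $5k-1$ and a remainder of size $\mathcal O(h^{3k})$. Equivalence of norms yields
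\begin{equation}\label{eq:traceCoefficients}
 h^l|W^{(l)}(t)|\precsim h^{-1/2}\norm{w}_{L^2(J)}+h^{3k},\qquad l\le k+j .
\end{equation}

\emph{Step 3: a functional that nearly annihilates the shape functions.} We rescale by $x=t(1+X)$ and $y=\gamma(t)+\kappa t^2Y$. Near the origin the curve becomes $Y=2X+X^2+\mathcal O(t)$. Equivalently,
\[ X=\sqrt{1+Y}-1+\mathcal O(t), \]
and the same error bound holds for each derivative. For a smooth function $F(X)$ we define $L(F)$ as follows. Subtract from $F$ its Taylor polynomial of degree $k$ at $X=0$ and divide by $X^k$. Regard the result as a function of $Y$ along the curve, and take its Taylor coefficient of $Y^j$.

The number $L(F)$ is a combination, with bounded weights, of the Taylor coefficients of $F$ of orders $k+1,\dots,k+j$. As $t\ge h$, it follows from \eqref{eq:traceCoefficients} that
\begin{equation}\label{eq:Lupper}
 |L(W)|\precsim(t/h)^{k+j}\big(h^{-1/2}\norm{w}_{L^2(J)}+h^{3k}\big).
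\end{equation}
On the other hand, let $w_{ab}$ be the Taylor coefficients of $w$ in the variables $(X,Y)$. Then
\[ L(W)=\sum_{a+b\le k+j}w_{ab}\,L(X^aY^b), \]
where the monomials are restricted to the curve and the numbers $L(X^aY^b)$ are bounded. By \eqref{eq:inverse} we have $|w_{ab}|\precsim\mathcal E(t/h)^a(t^2/h)^b$ for $a+b\ge1$. Recall that $t^2\le h\le t$ and $t^{2j-1}\sim h^j$. There are four kinds of terms.
\begin{itemize}
\item If $a\le k$ and $b=0$, then $L(X^a)=0$.
\item If $a\le k-1$ and $b\ge1$, then $|w_{ab}|\precsim\mathcal E(t/h)^{k-1}t^2/h=\mathcal Eh^{-k}t^{k+1}$.
\item If $a=k$ and $b\ge1$, then $L(X^kY^b)$ vanishes unless $b=j$. In that case $|w_{kj}|\precsim\mathcal E(t/h)^k(t^2/h)^j\sim\mathcal Eh^{-k}t^{k+1}$.
\item If $a\ge k+1$, then $w_{ab}$ comes from $u^*$ alone, so $|w_{ab}|\precsim t^{a+2b}$. This is $\mathcal O(t^{k+2})$ unless $(a,b)=(k+1,0)$. For that term $|w_{k+1,0}|\sim t^{k+1}$ by assumption, and $L(X^{k+1})=\binom{1/2}{j}+\mathcal O(t)$ is bounded away from zero.
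\end{itemize}
For small $h$ we conclude that $t^{k+1}\precsim|L(W)|+\mathcal Eh^{-k}t^{k+1}$. We insert \eqref{eq:Lupper}, multiply by $h^kt^{-k-1}$ and use $t^{j-1}h^{-j}\sim\vartheta^{-j}$. The result is
\[ h^k\precsim\norm{\nabla w}_{L^2(T\cap\Omega)}+\vartheta^{-j}h^{-1/2}\norm{w}_{L^2(J)}+h^{k+1}+\vartheta^{-j}h^{3k}. \]
The last two terms are $o(h^k)$, so \eqref{eq:local} follows.

\emph{Step 4: higher dimensions.} After relabelling the other axes, $\Gamma$ is a graph $x_2=\gamma(x_1,z)$ near $s$, with $z\in\R^{d-2}$. For $z$ in a small fixed ball $B$, the function $\gamma(\cdot,z)$ has a non-degenerate critical point. It depends smoothly on $z$, and $|\partial_1^{k+1}u^*|\succsim1$ at the corresponding point of $\Gamma$.

Call $z$ good if the critical value has distance at least $h/4$ from the grid values of $x_2$. Each $z$ is good for half of all shifts of the grid in the direction $x_2$. So for some shift at least half of $B$ is good. For fixed $z$, the function $v(\cdot,\cdot,z)$ is a planar tensor product element function. Steps 1--3 apply to every good slice with uniform constants. Integration over these slices gives \eqref{eq:claimLower}.
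\end{proof}

\subsection{Estimates under weaker assumptions on the boundary}

Non-convex surfaces typically have tangent lines of higher contact in some coordinate direction. The loss of order is then still bounded independently of $k$.

\begin{theorem}\label{thm:general}
Consider Cartesian grids. Assume that all lines parallel to a coordinate axis have order of contact at most $\nu$ with $\Gamma$, where $2\le\nu\le k-1$. Then
\[ \norm{u^*-u_h}_{H^1(\Omega)}\precsim h^{k+3/2-\nu}\qquad\text{for }h^{-k}\le\lambda\le h^{-(2k-1)} . \]
If $k>d$, this applies with $\nu=d$ to every smooth domain and almost every orientation of the grid.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:assembly} and~\ref{lem:exact} provide $v\in V_h$ with
\[ \norm{u^*-v}_{H^1(\Omega)}\precsim h^{k+3/2-\nu},\qquad\norm{u^*-v}_{L^2(\Gamma)}\precsim h^{2k+1-\nu}. \]
Insert this into \eqref{eq:best} and \eqref{eq:ceaUpper}. The last statement follows from Lemma~\ref{lem:generic}.
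\end{proof}

We do not claim that this exponent is sharp. For $\nu=2$ it shows that a penalty far larger than $h^{-k}$ still loses at most half an order.

\section{Penalization strength and error decay on triangulations}\label{sec:triangles}

We now let $d=2$ and consider triangulations. A polynomial of total degree $k$ still has degree $k$ on an oblique line. Any gain must therefore come from the curvature of $\Gamma$, and its price depends on how deeply the cut triangles reach into $\Omega$.

Let $\delta\in[h^2,h]$ be such that every point of $\overline\Omega$ in a cut triangle lies within distance $\delta$ of $\Gamma$. The value $\delta=h$ is always admissible, and our constants do not depend on $\delta$. Put $\tau=(\partial_2\phi,-\partial_1\phi)$. Near $s\in\Gamma$ we use the coordinates
\[ x=s+\xi\,\tau(s)+\eta\,\nabla\phi(s), \]
in which $\Gamma$ is a graph $\eta=\gamma_s(\xi)$. We write $\partial_\tau^{k+1}u(s)$ for the derivative $\partial_\xi^{k+1}u$ at $s$, taken along the straight tangent line.

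\paragraph{Approximation with high accuracy on the boundary}
We glue local polynomials of degree $k-1$ with the piecewise linear hat functions $\varphi_z$ of the vertices $z$.

\begin{lemma}[Osculating polynomials]\label{lem:osculating}
Assume that every line has order of contact at most $\nu$ with $\Gamma$, where $2\le\nu\le k$, and set $\mu=k+1-\nu$. For smooth $u$ there are polynomials $P_s$, $s\in\Gamma$, of degree at most $k-1$ and with uniformly bounded coefficients, such that
\[ u-P_s=\mathcal O(|x-s|^\mu)\quad\text{near }s,\qquad u-P_s=\mathcal O(|x-s|^{2\mu+1})\quad\text{on }\Gamma . \]
\end{lemma}
\begin{proof}
Consider the span of the monomials $\xi^a\eta^b$ with $\mu\le a+b\le k-1$. Map each element to the Taylor coefficients of orders $\mu,\dots,2\mu$ of its restriction to $\eta=\gamma_s(\xi)$. We show that this linear map is onto.

Let $\gamma_s$ vanish to the exact order $\nu'\in[2,\nu]$ at zero. Given $\mu\le n\le2\mu$, put $b=\lfloor(n-\mu)/(\nu'-1)\rfloor$ and $a=n-\nu'b$. Then $\mu\le a+b\le\mu+\nu'-2\le k-1$. Also $b\le\mu$, so $a\ge0$. The restriction of $\xi^a\eta^b$ vanishes to the exact order $n$, which proves surjectivity.

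The map depends continuously on $s$, so it has uniformly bounded right inverses. We take the Taylor polynomial of $u$ of degree $\mu-1$ and add a bounded element of the span that matches the remaining coefficients on $\Gamma$.
\end{proof}

For $\nu=2$, gluing these polynomials loses one order more than necessary. To recover it, note that $\sum_z\varphi_z(x)(x-z)=0$. For every vector field $G$ we therefore have
\begin{equation}\label{eq:gauge}
 u=\sum_z\varphi_zU_z,\qquad U_z(x)\coloneqq u(x)+(x-z)\cdot G(x).
\end{equation}
We use the notation $U_z$ for arbitrary points $z$. Let $T_s$ denote the Taylor polynomial of degree $k-1$ at $s$.

\begin{lemma}\label{lem:gauge}
Let $k\ge3$ and assume that the curvature of $\Gamma$ does not vanish. For smooth $u$ there is a smooth field $G$ near $\Gamma$ such that, uniformly in $s\in\Gamma$,
\[ U_s-T_sU_s=\mathcal O(|x-s|^{2k-1})\quad\text{on }\Gamma . \]
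\end{lemma}
\begin{proof}
Let $C_n(s)$ be the coefficient of $\xi^n$ in the restriction of $U_s-T_sU_s$ to $\Gamma$. It is smooth in $s$ and vanishes for $n<k$. Starting from $G=0$, we remove $C_n$ successively for $n=k,\dots,2k-2$.

Write $\gamma_s(\xi)=\kappa\xi^2+\mathcal O(\xi^3)$ with $\kappa=\kappa(s)\ne0$. Give $\xi$ the weight one and $\eta$ the weight two. A monomial of weight $n$ is then $\mathcal O(\xi^n)$ on $\Gamma$. The terms of lowest weight in the Taylor series of $\phi$, $(x-s)\cdot\tau(x)$ and $(x-s)\cdot\nabla\phi(x)$ are, respectively,
\[ \eta-\kappa\xi^2,\qquad\xi,\qquad\eta-2\kappa\xi^2 . \]

Let $\alpha$ be a smooth function. We add to $G$ the field $\alpha\phi^b\tau$ if $n=2b+1$, and the field $\alpha\phi^{b-1}\nabla\phi$ if $n=2b$. Since $n\ge3$, we have $b\ge1$ in the first case and $b\ge2$ in the second. Up to terms of weight greater than $n$, this adds to $U_s$ the polynomial
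\[ \alpha(s)\,\xi(\eta-\kappa\xi^2)^b\qquad\text{or}\qquad\alpha(s)(\eta-2\kappa\xi^2)(\eta-\kappa\xi^2)^{b-1}. \]
The coefficients $C_l$ with $l<n$ do not change. The monomial $\xi^{n-2l}\eta^l$ has degree $n-l$. It thus survives the subtraction of $T_sU_s$ precisely if $l\le n-k$, and on $\Gamma$ it equals $\kappa^l\xi^n+\mathcal O(\xi^{n+1})$. By the identity $\sum_{l\le N}(-1)^l\binom bl=(-1)^N\binom{b-1}N$, the coefficient $C_n(s)$ changes by
\[ \pm\alpha(s)\kappa^b\binom{b-1}{n-k}\qquad\text{or}\qquad\pm\alpha(s)\kappa^b\left[\binom{b-1}{n-k}+\binom{b-2}{n-k}\right]. \]
In both cases $n\le2k-2$ implies $n-k\le b-1$, so the factor of $\alpha(s)$ is non-zero. Hence a smooth choice of $\alpha$ makes $C_n$ vanish on $\Gamma$.
\end{proof}

\begin{proposition}\label{prop:triangleApprox}
Let $u\in C_c^\infty(\R^2)$. Under the assumptions of Lemma~\ref{lem:gauge} there is $v\in V_h$ with
\begin{equation}\label{eq:triangleApprox}
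 \norm{u-v}_{H^1(\Omega)}\precsim\delta^{1/2}h^{k-1},\qquad\norm{u-v}_{L^2(\Gamma)}\precsim h^{2k-1}.
\end{equation}
Under the assumptions of Lemma~\ref{lem:osculating} there is $v\in V_h$ with
\begin{equation}\label{eq:flatApprox}
 \norm{u-v}_{H^1(\Omega)}\precsim h^{\mu-1/2},\qquad\norm{u-v}_{L^2(\Gamma)}\precsim h^{2\mu+1}.
\end{equation}
\end{proposition}
\begin{proof}
Take $G$ from Lemma~\ref{lem:gauge}. Applying Lemma~\ref{lem:osculating} with $\nu=2$ to its components gives polynomial fields $Q_s$. For a vertex $z$ within distance $2h$ of $\Gamma$, let $s$ be its nearest point on $\Gamma$ and set
\[ p_z=T_sU_s+(s-z)\cdot Q_s . \]
This polynomial has degree at most $k-1$, and
\[ U_z-p_z=(U_s-T_sU_s)+(s-z)\cdot(G-Q_s). \]
On the support of $\varphi_z$ this difference is $\mathcal O(h^k)$ and its gradient is $\mathcal O(h^{k-1})$. On the part of $\Gamma$ in this support it is $\mathcal O(h^{2k-1})$. By \eqref{eq:gauge}, the same three bounds hold for $u-\tilde v$ within distance $h$ of $\Gamma$, where $\tilde v=\sum_z\varphi_zp_z$.

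Let $v\in V_h$ equal $\tilde v$ at the nodes of cut triangles and $u$ at all other nodes. On cut triangles $v=\tilde v$, which gives the boundary estimate. Their part in $\Omega$ has area $\precsim\delta$ and contributes $\precsim\delta h^{2k-2}$ to the squared $H^1$ error.

Every other triangle that meets $\Omega$ lies in $\overline\Omega$. Its nodes shared with cut triangles are within distance $\delta$ of $\Gamma$. There, integration of the gradient bound from $\Gamma$ gives $|u-\tilde v|\precsim h^{2k-1}+\delta h^{k-1}\precsim\delta h^{k-1}$. The number of such nodes is $\mathcal O(1/h)$. By the elementwise form of \eqref{eq:standard}, the uncut triangles contribute $\precsim h^{2k}+\delta^2h^{2k-3}\precsim\delta h^{2k-2}$. This proves \eqref{eq:triangleApprox}.

For \eqref{eq:flatApprox} we use the same construction with $G=0$ and $p_z=P_s$. Then $v-I_hu$ has $\mathcal O(1/h)$ non-zero nodal values, each of size $\mathcal O(h^\mu)$, and $|u-v|\precsim h^{2\mu+1}$ on $\Gamma$.
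\end{proof}

\paragraph{The price of high accuracy on the boundary}
Fix a small $\sigma>0$. We call $s\in\Gamma$ \emph{well placed} if the strip
\[ S=\{(\xi,\gamma_s(\xi)+t):|\xi|\le\sigma h,\ 0\le t\le\sigma\delta\}\subset\overline\Omega \]
lies in a single triangle. Let $\beta_s$ be the maximum of $|\gamma_s(\xi)|$ over $|\xi|\le\sigma h$, so that $\beta_s\precsim h^2$.

\begin{lemma}\label{lem:price}
If $s$ is well placed and $|\partial_\tau^{k+1}u^*(s)|\succsim1$, then every $v\in V_h$ satisfies
\[ h^{2k+3}\precsim\norm{u^*-v}_{L^2(\Gamma\cap S)}^2+\beta_s^2\delta^{-1}\norm{\nabla(u^*-v)}_{L^2(S)}^2 . \]
\end{lemma}
\begin{proof}
Let $w$ be $u^*$ minus the polynomial that equals $v$ on $S$. Since $\delta\ge h^2$, there is a constant $0<\sigma'\le\sigma$ with $|\gamma_s|\le\sigma\delta/3$ on $I=[-\sigma'h,\sigma'h]$. Thus $S$ contains the rectangle $I\times[\sigma\delta/3,2\sigma\delta/3]$. Split off a Taylor polynomial of $u^*$ of degree $k$ and use equivalence of norms on this rectangle. This gives
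\[ |\nabla w|\precsim(h\delta)^{-1/2}\norm{\nabla w}_{L^2(S)}+h^k\quad\text{on }I\times[-\sigma\delta,\sigma\delta]. \]
On the tangent segment $I\times\{0\}$ we have $|\partial_\xi^{k+1}w|=|\partial_\xi^{k+1}u^*|\succsim1$. Hence $\int_Iw(\xi,0)^2\,\mathrm d\xi\succsim h^{2k+3}$. Comparing $w(\xi,0)$ with $w(\xi,\gamma_s(\xi))$ yields the assertion up to an additional term $\beta_s^2h^{2k+1}\precsim h^{2k+5}$, which can be absorbed.
\end{proof}

We call a family of triangulations \emph{uniform} if it arises by scaling and translating one triangulation formed by three families of equidistant parallel lines. On an arc of $\Gamma$ that is transversal to all three families, only a fraction $\mathcal O(\sigma)$ of any subarc of length $h$ lies within distance $3\sigma h$ of an edge. The remaining points are well placed for $\delta=h$.

\begin{theorem}[Rates on triangulations]\label{thm:triangles}
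Let $d=2$ and $k\ge3$, and assume that the curvature of $\Gamma$ does not vanish.
\begin{enumerate}
\item[(i)] On every triangulation it holds that
\[ \norm{u^*-u_h}_{H^1(\Omega)}\precsim\lambda^{-1}+\delta^{1/2}h^{k-1}+\lambda^{1/2}h^{2k-1}. \]
In particular, the error is $\mathcal O(h^{k-1/2})$ for $h^{-(k-1/2)}\le\lambda\le h^{-(2k-1)}$.
\item[(ii)] Assume that neither $\partial_Au^*$ nor $\partial_\tau^{k+1}u^*$ vanishes identically on $\Gamma$. If $k\ge4$, then on uniform triangulations
\[ \inf_{\lambda\ge1}\norm{u^*-u_h}_{H^1(\Omega)}\sim h^{k-1/2}. \]
If $k=3$, there is a family of triangulations on which this infimum is $\sim h^{8/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{eq:best}, \eqref{eq:ceaUpper} and \eqref{eq:triangleApprox}. The upper bounds in (ii) follow from (i) and \eqref{eq:classical}.

For the lower bounds, fix an arc on which $|\partial_\tau^{k+1}u^*|\succsim1$. Suppose that its well placed points form a set of length $\succsim1$. Then there are $\succsim1/h$ of them with disjoint strips, and Lemma~\ref{lem:price} gives
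\[ h^{2k+2}\precsim\norm{r_h}_{L^2(\Gamma)}^2+h^4\delta^{-1}\norm{\nabla r_h}_{L^2(\Omega)}^2 . \]
By \eqref{eq:best} and \eqref{eq:triangleApprox} we have $\norm{r_h}_{L^2(\Gamma)}^2\precsim\lambda^{-1}\delta h^{2k-2}+h^{4k-2}$. This term can be absorbed if $\lambda\ge C\delta h^{-4}$ with a large constant $C$. In that case $\norm{\nabla r_h}_{L^2(\Omega)}\succsim\delta^{1/2}h^{k-1}$. For smaller $\lambda$ we use the term $\lambda^{-1}$ in \eqref{eq:ceaLower}. Altogether,
\begin{equation}\label{eq:min}
 \inf_{\lambda\ge1}\norm{u^*-u_h}_{H^1(\Omega)}\succsim\min\big(h^4\delta^{-1},\,\delta^{1/2}h^{k-1}\big).
\end{equation}

For uniform triangulations we can choose the arc transversal to all edges, since the curvature does not vanish. Then \eqref{eq:min} applies with $\delta=h$ and proves the claim for $k\ge4$.

For $k=3$ put $\delta=h^{4/3}$. Start from a standard fitted triangulation of the plane with mesh width $h/2$, in which a polygon of edges interpolates each component of $\Gamma$. Move the vertices of these polygons by $\delta/2$ along the inner normal. Since $\delta=o(h)$, shape regularity is preserved. The polygons now run inside $\Omega$ at distance $\delta/2+\mathcal O(h^2)$ from $\Gamma$. The cut triangles lie on their outer side, so $\delta$ is admissible. The outer triangle at each polygon edge contains a half disc of radius $\sim h$ around the midpoint of that edge. Hence, for small $\sigma$, a fixed fraction of the arc is well placed. Both terms in \eqref{eq:min} equal $h^{8/3}$.
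\end{proof}

\begin{remark}[Optimal order on straight meshes]
Let $\Omega\subset\R^2$ be uniformly convex, and let the triangulation contain an inscribed polygon whose vertices are $\mathcal O(h)$ apart along $\Gamma$. Then $\delta\sim h^2$ is admissible. With $\lambda=h^{-k}$, Theorem~\ref{thm:triangles} gives the optimal order $k$ for every $k\ge3$, without curved elements.
\end{remark}

\paragraph{Boundaries with flat points}
Finally, we show that flat points do cause a loss, and that the loss equals their order of contact up to an additive constant.

\begin{proposition}\label{prop:flat}
Let $d=2$ and assume that every line has order of contact at most $\nu$ with $\Gamma$, where $2\le\nu\le k$. Then $\lambda=h^{-(k+1-\nu)}$ gives an error $\mathcal O(h^{k+1/2-\nu})$ in $H^1(\Omega)$ on every triangulation.

Assume further that $k\ge3\nu$, that the tangent at some $s_0\in\Gamma$ has order of contact exactly $\nu$, that $\partial_\tau^{k+1}u^*(s_0)\ne0$ and that $\partial_Au^*\not\equiv0$. Then on uniform triangulations with no edge parallel to this tangent,
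\[ \inf_{\lambda\ge1}\norm{u^*-u_h}_{H^1(\Omega)}\succsim h^{k+2-\nu}. \]
\end{proposition}
\begin{proof}
The upper bound follows from \eqref{eq:best}, \eqref{eq:ceaUpper} and \eqref{eq:flatApprox}.

For the lower bound take $\delta=h$ and a well placed point $s$ within distance $h$ of $s_0$. The curvature is $\mathcal O(h^{\nu-2})$ near $s$, so $\beta_s\precsim h^\nu$. Lemma~\ref{lem:price} gives
\[ h^{2k+3}\precsim\norm{r_h}_{L^2(\Gamma)}^2+h^{2\nu-1}\norm{\nabla r_h}_{L^2(\Omega)}^2 . \]
By \eqref{eq:best} and \eqref{eq:flatApprox}, the first term on the right is $\precsim\lambda^{-1}h^{2k+1-2\nu}+h^{4k+6-4\nu}$. It can be absorbed if $\lambda\ge Ch^{-2\nu-2}$ with large $C$, and then $\norm{\nabla r_h}_{L^2(\Omega)}\succsim h^{k+2-\nu}$. For smaller $\lambda$ we have $\lambda^{-1}\succsim h^{2\nu+2}\ge h^{k+2-\nu}$. In both cases \eqref{eq:ceaLower} gives the claim.
\end{proof}

\begin{remark}[Why the classical bound loses a third]
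Every bounded planar domain with analytic boundary has a finite $\nu$, so its loss of order stays bounded as $k\to\infty$. However, take $\Omega=\{x_1^\nu+x_2^\nu<1\}$ with $\nu$ even, and let $k=3\nu$. Proposition~\ref{prop:flat} then limits the worst case order on triangulations to $2k/3+2$. The factor $2/3$ in the order obtained from \eqref{eq:classical} is therefore correct for estimates that must hold on all smooth domains. On a fixed analytic planar domain it overstates the loss at high degree.
\end{remark}

\appendix
\section{Order of Contact for Generic Directions}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Put $F_l(x,e)=(e\cdot\nabla)^l\phi(x)$. Let $\mathcal Z$ be the set of pairs $(x,e)\in\Gamma\times(\R^d\setminus\{0\})$ at which $F_0,\dots,F_d$ all vanish. It suffices to show that the image of $\mathcal Z$ under the projection $(x,e)\mapsto e$ is a null set. This image is a cone, so almost every rotation then keeps all $d$ axes outside of it.

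For $z\in\mathcal Z$, let $\mathcal T_z$ be the common kernel of the differentials at $z$ of all smooth functions that vanish on $\mathcal Z$ near $z$. We claim that the projection does not map $\mathcal T_z$ onto $\R^d$.

Suppose that it does at $z=(x,e)$. Choose $(x'_n,e'_n)\in\mathcal T_z$, $1\le n\le d-1$, such that $e,e'_1,\dots,e'_{d-1}$ is a basis. The $l$-th derivative of $t\mapsto\nabla\phi(x+te)\cdot(x'_n+te'_n)$ at zero equals $\mathrm dF_l(z)(x'_n,e'_n)$, which vanishes for $l\le d$. Moreover, $\nabla\phi(x+te)\cdot e=\mathcal O(t^d)$. Since $\nabla\phi(x)\ne0$, Cramer's rule gives
\[ \det\big(e,\;x'_1+te'_1,\;\dots,\;x'_{d-1}+te'_{d-1}\big)=\mathcal O(t^d). \]
The left side is a polynomial of exact degree $d-1$ in $t$. This contradiction proves the claim.

Now let $\dim\mathcal T_z=m$. Choose $2d-m$ functions that vanish on $\mathcal Z$ near $z$ and have independent differentials at $z$. They define an $m$-dimensional manifold $\mathcal M$ that contains $\mathcal Z$ near $z$. At every nearby $z'\in\mathcal Z$, the tangent space of $\mathcal M$ contains $\mathcal T_{z'}$. The two spaces are equal if $\dim\mathcal T_{z'}=m$. By the claim, such points are critical for the projection restricted to $\mathcal M$. Their images form a null set by Sard's theorem. For each $m$, countably many such neighbourhoods cover $\{z\in\mathcal Z:\dim\mathcal T_z=m\}$, and the lemma follows.
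\end{proof}

\end{document}
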